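\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem*{question}{Question}
\def\C{{\mathbb C}}\def\R{{\mathbb R}}\def\Z{{\mathbb Z}}
\def\bF{{\mathbf F}}\def\bH{{\mathbf H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Mixed-state phase retrieval on perturbed lattices]{Mixed-state phase retrieval in Fock space\\ from perturbed lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Husimi function of a state, that is, of a positive trace class operator on $L^2(\R)$, is a sum of Gaussian spectrograms. We show that for every $r$ there is a separated set on which the Husimi function distinguishes each state of rank at most $r$ from every other state, of finite or infinite rank. A random perturbation of a square lattice has this property almost surely, once its density exceeds a fixed power of $2r$. For suitable perturbations, the samples also control the whole Husimi function, with a prescribed H\"older exponent below one. Recovering a state of finite rank from separated samples is thus a convex feasibility problem. If separation is relaxed to finite density, we obtain explicit sets of every density above $4r+2$. The main tool is a local structure theorem for Hermitian polynomials with at most $r$ negative squares, whose bounds do not depend on how fast they oscillate.
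\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal Gf(x,\omega)=2^{1/4}\int_\R f(t)e^{-\pi(t-x)^2}e^{-2\pi i\omega t}\,dt$ be the Gabor transform, and identify $(x,\omega)$ with $z=x-i\omega$. Then $|\mathcal Gf(z)|=|\mathcal Bf(z)|e^{-\pi|z|^2/2}$, where the Bargmann transform $\mathcal B$ maps $L^2(\R)$ unitarily onto the Fock space $\mathcal F_\pi(\C)$ of entire functions in $L^2(e^{-\pi|z|^2}dA)$.

By a \emph{state} we mean a positive trace class operator $\varrho=\sum_jf_j\otimes f_j$ on $L^2(\R)$. We do not normalize the trace. The \emph{Husimi function} of $\varrho$ is
\[
S_\varrho(z)=\sum_j|\mathcal Gf_j(z)|^2=\|\bH(z)\|^2e^{-\pi|z|^2},\qquad \bH=(\mathcal Bf_j)_j:\C\to\ell^2 .
\]
It satisfies $0\le S_\varrho\le\tr\varrho$, and it determines $\varrho$. This function is measured in heterodyne detection. It also models ptychography with a Gaussian probe when the diffraction pattern is an incoherent sum of several modes \cite{TM}. For rank one, recovering $\varrho$ from samples of $S_\varrho$ is the sampled Gabor phase retrieval problem.

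A set $\Lambda\subseteq\C$ is \emph{$\delta$-separated} if its points have mutual distances at least $\delta>0$. It has \emph{finite density} if it is a finite union of separated sets. It has \emph{uniform density} $d$ if discs of radius $R$ contain $d\pi R^2+o(R^2)$ of its points, uniformly in the centre. No lattice distinguishes all states of rank one from each other \cite{AW}. Grohs, Liehr and Rathmair \cite{GLR} found sets of finite density which do, and separated sets were recently constructed in \cite{DGLT}.

The construction in \cite{GLR} starts from a \emph{Liouville set}, a set on which no nonconstant function in $\mathcal F_\pi(\C)$ is bounded. Such sets have a further property. If $\|\bH\|^2=1$ on a Liouville set, then every component of $\bH$ is constant. The samples therefore distinguish the Gaussian from \emph{all} states, whatever their rank. This suggests the following notion.

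\begin{definition}
A set $\Lambda\subseteq\C$ is \emph{$r$-determining} if, for every state $\varrho$ of rank at most $r$ and every state $\varrho'$,
\[
S_\varrho=S_{\varrho'}\text{ on }\Lambda\quad\Longrightarrow\quad\varrho=\varrho'.
\]
\end{definition}

For such a set, $\varrho$ is the only solution of the convex problem
\begin{equation}\label{eq:convex}
\text{find a state }\varrho'\text{ with }S_{\varrho'}(\lambda)=S_\varrho(\lambda)\text{ for all }\lambda\in\Lambda .
\end{equation}
This problem has no rank constraint. In particular, whenever a state of rank at most $r$ fits the data, the data themselves prove that it is the true state.

\begin{question}
Is there, for every $r$, a separated $r$-determining set?
\end{question}

We answer this question affirmatively.

\begin{quote}\it
For every $r$, a randomly perturbed square lattice, whose density is a fixed power of $2r$, is separated and almost surely $r$-determining. The perturbation can be chosen so that the Husimi function is stably determined. Among sets of finite density, every density above $4r+2$ is attained.
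\end{quote}

The difficulty is that the competitors $\varrho'$ are too numerous. After truncation to degree $n$ they depend on about $n^2$ parameters, while the relevant disc contains $O(n)$ samples. We proceed as follows. Write $S_{\varrho'}-S_\varrho=Qe^{-\pi|z|^2}$, with $Q=\|\bH\|^2-\|\bF\|^2$ and $\bF=(F_1,\dots,F_r)$. The differential operator $D$ of order $r$ which annihilates $\bF$ satisfies
\[
D\overline DQ=\|D\bH\|^2 .
\]
We deduce that, near most points, $Q$ is a positive weight times the sum of a smooth nonnegative term and $2r$ modulated terms of rank one. The frequencies of the modulations are unbounded, but the estimates do not depend on them, and they are Lipschitz functions of the point. It follows that $|Q|$ is bounded below on a set of proportional area which is described by only $O(n)$ parameters. A random perturbation of a lattice meets all such sets.

\section{Results}

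\subsection{Random perturbations of a lattice}

Given a mesh $\ell>0$ and a margin $0<\sigma<\frac12$, we consider sets
\begin{equation}\label{eq:Lambda}
\Lambda=\{\lambda_\gamma=\ell(\gamma+Z_\gamma):\gamma\in\Z+i\Z\},\qquad Z_\gamma\in[\sigma,1-\sigma]^2 .
\end{equation}
Each of them is $2\sigma\ell$-separated and has uniform density $\ell^{-2}$. We call $\Lambda$ \emph{random} if the $Z_\gamma$ are independent and uniformly distributed. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds for all $r\ge1$, with $\sigma=(2r)^{-c}$.
\begin{enumerate}
\item If $\ell\le(2r)^{-c}$, then the random set \eqref{eq:Lambda} is almost surely $r$-determining.
\item If $0<\theta<1$ and $\ell\le(2r)^{-c/(1-\theta)}$, then the $Z_\gamma$ can be chosen so that
\[
\sup_{\C}|S_\varrho-S_{\varrho'}|\le K\Big(\sup_\Lambda|S_\varrho-S_{\varrho'}|\Big)^\theta
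\]
for all states $\varrho,\varrho'$ of trace at most $1$ with $\operatorname{rank}\varrho\le r$. The constant $K$ depends only on $r$ and $\theta$.
\end{enumerate}
\end{theorem}

Part (2) applies to every approximate solution of \eqref{eq:convex} of trace at most $1$. It needs no decay or connectivity assumption. Its left side cannot be replaced by the norm of $\varrho-\varrho'$, even for rank one and complete data \cite{AG}.

The theorem carries over to $L^2(\R^d)$ with the separated set $\Lambda^d$ and the exponent $\theta^d$. Indeed, freezing $d-1$ complex variables in a Husimi function gives the Husimi function of a state on $L^2(\R)$ of no larger trace or rank. One can therefore treat the variables one at a time.

Theorem \ref{thm:main} rests on a statement about polynomials. Let $\mathcal Q_{r,n}$ be the set of functions $Q=\|\bH\|^2-\|\bF\|^2$, where $\bH:\C\to\ell^2$ and $\bF:\C\to\C^r$ are holomorphic polynomials of degree at most $n$. This set has dimension $(n+1)^2$, yet $O(n)$ samples control its elements.

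\begin{theorem}\label{thm:norming}
For every $r$ there is $C_*\le(2r)^c$ with the following property. Let $n\ge r$, $s>0$ and $z_0\in\C$. Let $\Lambda$ be random, with $\sigma\le1/C_*$ and $\ell\le s/(C_*\sqrt n)$. Then, with probability at least $1-e^{-2n}$,
\begin{equation}\label{eq:norming}
\sup_{|z-z_0|\le s}|Q(z)|\le C_*^{\,n}\max_{|\ell\gamma-z_0|\le20s}|Q(\lambda_\gamma)|\qquad\text{for all }Q\in\mathcal Q_{r,n}.
\end{equation}
\end{theorem}

\subsection{Deterministic perturbations of finite density}

If the points may cluster, as they do in \cite{GLR}, then the density can be linear in $r$.

\begin{theorem}\label{thm:clusters}
Let $d>4r+2$. Let $k$ be a sufficiently large integer, and define $\ell$ by $d\ell^2=(k+1)(2r+1)$. Then
\[
\mathcal U=\big\{\gamma+e^{-|\gamma|^3}(a+ib):\ \gamma\in\ell(\Z+i\Z),\ a=0,\dots,k,\ b=0,\dots,2r\big\}
\]
has uniform density $d$ and is $r$-determining.
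\end{theorem}

\subsection{A necessary condition}

\begin{proposition}\label{prop:lower}
There is an absolute constant $c$ such that, on any $\delta$-separated set with $\delta\ge c/\sqrt r$, two different states of rank at most $r$ have the same Husimi samples.
\end{proposition}

Hence no separated set works for all ranks. The best separation of an $r$-determining set lies between a negative power of $2r$ and $c/\sqrt r$. We do not close this gap, and we do not claim that $4r+2$ is optimal.

\subsection{Previous work}

\subsubsection{Rank one against rank one}
The sets in \cite{GLR} have any density above $12$ and consist of shrinking triples around lattice points. The idea of using shrinking clusters to make a Wronskian small comes from there, and we use it for Theorem \ref{thm:clusters}. Uniqueness sets of infinite density are studied in \cite{GL,CLS}.

The closest result is that of de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT}. They construct separated uniqueness sets in all dimensions, also for polynomial multiples of the Gaussian window, which we do not treat. They derive a polynomial norming inequality from a Remez inequality and Warren's bound, and then truncate Taylor series. We borrow this outer scheme. Their norming inequality counts the parameters of both competitors, so it does not reach $\mathcal Q_{r,n}$. Propositions \ref{prop:structure} and \ref{prop:model} below replace that count.

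\subsubsection{Convex recovery}
In finite dimensions, uniqueness among all states is studied in \cite{Chen,BDK}. Recovery by semidefinite programming from Gaussian random measurement vectors is proved in \cite{CSV,KKRT}, and compressed sensing for continuous-variable states is treated in \cite{Oh}. Counting negative eigenvalues along antidiagonals, as in our proof of Theorem \ref{thm:clusters}, appears in \cite{Chen}. For the Gabor transform, Jaming and Rathmair \cite{JR} approximate a single signal by solving two semidefinite programs. They assume a connected spectrogram, and their mesh shrinks as the required accuracy increases.

\section{Notation}

We write $B_t(z)$ for the closed disc of radius $t$ about $z$, $B_t=B_t(0)$, and $|E|$ for the area of $E$. The Wirtinger derivatives are $\partial,\bar\partial$, and $W(\cdot)$ denotes a Wronskian. For $\eta\in\C$ we use the plane wave
\[
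e_\eta(z)=e^{\eta z-\bar\eta\bar z},\qquad |e_\eta|=1 .
\]
The letters $c,c_0,c_1,\dots$ denote large absolute constants. The letters $C,C_0,C_1,\dots$ denote constants which depend only on $r$ and \emph{lie between $1$ and $(2r)^c$}. Unnumbered constants may change from line to line.

We use four classical estimates.

\smallskip\noindent
(T1) \emph{Tur\'an--Nazarov inequality} \cite{Na}. Say that $T:\C\to\C$ has order at most $k$ if, on every line, it has the form $\sum_jp_j(t)e^{i\omega_jt}$ with real $\omega_j$ and $\sum_j(\deg p_j+1)\le k$. Then for a disc $B$ and a measurable set $E\subseteq B$,
\[
\sup_B|T|\le(c|B|/|E|)^k\sup_E|T| .
\]
Nazarov proves this on intervals for constant $p_j$. Polynomial $p_j$ are obtained as limits. For a disc, use a chord from a maximum point of $|T|$ on which $E$ has relative length at least $|E|/(2|B|)$. Elements of $\mathcal Q_{r,n}$ have order at most $3n$.

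\smallskip\noindent
(T2) \emph{Cartan's estimate} \cite[Ch.~I, Theorem 11]{Le}. Let $w$ be entire, $|w(0)|=1$ and $0<\epsilon<1$. Then $\log|w|\ge-c\log(2/\epsilon)\log\max_{B_{6t}}|w|$ on $B_t$, outside discs whose radii sum to at most $\epsilon t$.

\smallskip\noindent
(T3) \emph{Weak type estimates} \cite[Ch.~2 and 20]{Mt}. Let $\nu$ be a finite positive measure on $\C$. Every $\zeta$ outside a set of area $c\nu(\C)$ satisfies
\[
\nu(B_t(\zeta))\le t^2,\qquad\Big|\int_{|a-\zeta|>t}\frac{d\nu(a)}{(a-\zeta)^2}\Big|\le1\qquad\text{for all }t>0 .
\]

\noindent
(T4) \emph{Warren's bound} \cite[Theorem 6.2.1]{Mk}. If $M\ge k\ge2$, then $M$ real polynomials of degree at most $4$ in $k$ variables have at most $(200M/k)^k$ sign patterns in $\{-,0,+\}^M$.

\section{Auxiliary results}

\subsection{Tame points}

Let $W$ be a nonzero polynomial with values in $\C$ or $\ell^2$. We call $\zeta$ \emph{tame for $W$ with slope $b$} if
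\[
\|W(\zeta+z)\|\le\|W(\zeta)\|\exp\big(\re(bz)+c_0(1+|z|^2)\big),\qquad z\in\C .
\]
The constant $c_0$ is fixed by the next lemma. We write $[\zeta]$ for a point of $\Z+i\Z$ nearest to $\zeta$.

\begin{lemma}\label{lem:tame}
For every integer $R\ge1$ there is a family $\mathcal L_R$ of at most $e^{cR^2}$ functions $b:(\Z+i\Z)\cap[-R,R]^2\to B_{cR}$ with the following property. If $\deg W\le d\le R^2$, then there is $b\in\mathcal L_R$ such that every $\zeta\in B_R$ outside a set of area $cd$ is tame for $W$ with slope $b([\zeta])$.
\end{lemma}

\begin{proof}
The function $u=\log\|W\|$ is subharmonic and equals $(\deg W)\log|z|+O(1)$ at infinity. Up to a constant, it is the logarithmic potential of a positive measure $\nu$ of mass at most $d$. Let $E$ be the set of points given by (T3). For $\zeta\in E$,
\[
\int_{|a-\zeta|\le t}\frac{d\nu(a)}{|a-\zeta|}\le2t,\qquad\int_{|a-\zeta|>t}\frac{d\nu(a)}{|a-\zeta|^3}\le\frac3t .
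\]
Thus $u(\zeta)$ is finite, and $g(\zeta)=\int(\zeta-a)^{-1}d\nu(a)$ satisfies $|g(\zeta)|\le3R$. With $x=z/(a-\zeta)$,
\[
u(\zeta+z)-u(\zeta)-\re(g(\zeta)z)=\int\big(\log|1-x|+\re x\big)\,d\nu(a)\le10|z|^2 .
\]
Here we bounded the integrand by $2|x|$ for $|x|\ge\frac12$, and by $-\frac12\re x^2+|x|^3$ for $|x|<\frac12$.

Next we show that $g$ is Lipschitz on $E$. Put $u_\zeta(z)=u(\zeta)+\re(g(\zeta)(z-\zeta))$. On $B_t(\zeta)$, the function $u-u_\zeta$ is at most $10t^2$ and has nonnegative mean. So the mean of $|u-u_\zeta|$ is at most $20t^2$. For $\zeta,\zeta'\in E$ and $t=2|\zeta-\zeta'|$, the mean of $|u_\zeta-u_{\zeta'}|$ over $B_{t/2}(\zeta)$ is therefore at most $ct^2$. As $u_\zeta-u_{\zeta'}$ is affine, this gives $|g(\zeta)-g(\zeta')|\le c|\zeta-\zeta'|$.

Extend $g$ to a $c$-Lipschitz function on $\C$ bounded by $cR$. Define $b$ by rounding its values at lattice points to $\Z+i\Z$. Then $|b([\zeta])-g(\zeta)|\le c$, which gives tameness. Finally, run through the lattice points of the square along a path of neighbours. There are at most $cR^2$ choices for the first value of $b$, and at most $c$ for each later one.
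\end{proof}

\subsection{A differential equation}\label{sec:ode}

Let $Q=\|\bH\|^2-\|\bF\|^2\in\mathcal Q_{r,n}$. Put
\[
W_0=1,\qquad W_j=W(F_1,\dots,F_j)\quad(1\le j\le r),\qquad W_{r+1}=W(F_1,\dots,F_r,\bH),
\]
the last one componentwise. Until the end of Section \ref{sec:models} we assume that $W_{r+1}\not\equiv0$, and that a point $\zeta$ is tame for $W_j$ with slope $b_j$ for $1\le j\le r+1$. With $b_0=0$, define
\begin{equation}\label{eq:freq}
p=b_{r+1}-b_r,\qquad\xi_j=b_j-b_{j-1}-p,\quad\xi_{-j}=-\xi_j\quad(1\le j\le r),\qquad\xi_0=0 .
\end{equation}
The entire functions $w_j(z)=e^{-b_jz}W_j(\zeta+z)/\|W_j(\zeta)\|$ satisfy
\begin{equation}\label{eq:w}
\|w_j(0)\|=1,\qquad\|w_j(z)\|\le e^{c_0(1+|z|^2)} .
\end{equation}
Put $w=w_1\cdots w_r$ and $\phi_j=w_j/w_{j-1}$. For $0\le k\le r$ let
\[
D_k=\Big(\partial-\xi_k-\frac{\phi_k'}{\phi_k}\Big)\cdots\Big(\partial-\xi_1-\frac{\phi_1'}{\phi_1}\Big),\qquad\Pi_k(\eta)=\prod_{j=1}^k(1+|\xi_j-\eta|),
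\]
and $\overline D_ky=\overline{D_k\bar y}$. The weights $\Pi_k$ play the role of H\"ormander's weights for operators of constant strength \cite[Ch.~13]{Ho}.

We now replace $\bF$ and $\bH$ by $\kappa e^{-pz}\bF(\zeta+z)$ and $\kappa e^{-pz}\bH(\zeta+z)$, where $\kappa>0$, and keep the names $\bF,\bH,Q$. The Wronskian of $F_1,\dots,F_j$ becomes a constant multiple of $e^{(b_j-jp)z}w_j$. We have
\[
D_kG=W(F_1,\dots,F_k,G)/W(F_1,\dots,F_k),
\]
since by induction both sides are monic operators of order $k$ which annihilate $F_1,\dots,F_k$. In particular, $wD_kG$ is entire if $G$ is. Moreover,
\begin{equation}\label{eq:D}
D_{k-1}F_k=\alpha_ke^{\xi_kz}\phi_k\quad(\alpha_k\ne0),\qquad D_r\bH=\vartheta\,\Pi_r(0)\,w_{r+1}/w_r,
\end{equation}
where $\vartheta>0$ is proportional to $\kappa$. We always take $\vartheta\le1$.

Let $K_s$ be the closed square of side $2s$ centred at $0$. We orient these squares so that both unit vectors $\omega$ along their sides satisfy
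\begin{equation}\label{eq:orient}
|\re((\xi_j-\xi_k)\omega)|\ge|\xi_j-\xi_k|/C,\qquad|j|,|k|\le r .
\end{equation}
This is possible because only $O(r^2)$ directions have to be avoided.

The first lemma gains a factor $\Pi_k$ by integration. The second loses the same kind of factor by differentiation. No constant in them depends on the $\xi_j$.

\begin{lemma}\label{lem:int}
Let $t\ge1$, $\delta=t/(6r)$, $0<s\le3t$, $0\le k\le r$ and $\eta\in\{\xi_j:|j|\le r\}$. Let $G$ be entire, with values in $\C$ or $\ell^2$, and suppose that $\|we^{-\eta z}D_kG\|\le\Pi_k(\eta)$ on $K_{s+\delta}$. After subtracting from $G$ a linear combination of $F_1,\dots,F_k$ with coefficients in $\C$ or $\ell^2$, we have $\|e^{-\eta z}G\|\le e^{Ct^2}$ on $K_s$.
\end{lemma}

\begin{proof}
By (T2), there is $s'\in[s,s+\delta]$ such that $|w|\ge e^{-Ct^2}$ on the boundary $\Gamma$ of $K_{s'}$. By \eqref{eq:w}, we then have $|\phi_j|^{\pm1}\le e^{Ct^2}$ on $\Gamma$ for $j\le r$.

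Suppose that $\|e^{-\eta z}D_jG\|\le M$ on $\Gamma$, where $1\le j\le k$. Let $z_*$ be a vertex at which $\re((\xi_j-\eta)z)$ is maximal. By \eqref{eq:D}, we can subtract a multiple of $F_j$ from $G$ so that $D_{j-1}G(z_*)=0$. This does not change $D_jG$. For $z\in\Gamma$,
\[
e^{-\eta z}D_{j-1}G(z)=\phi_j(z)\int_{z_*}^ze^{(\xi_j-\eta)(z-x)}\,\frac{e^{-\eta x}D_jG(x)}{\phi_j(x)}\,dx .
\]
By \eqref{eq:orient}, we can integrate along a path in $\Gamma$ on which $\re((\xi_j-\eta)x)$ decreases at rate at least $|\xi_j-\eta|/C$. The modulus of $e^{(\xi_j-\eta)(z-x)}$ then has integral at most $C\min(t,|\xi_j-\eta|^{-1})$. Hence
\[
\|e^{-\eta z}D_{j-1}G\|\le e^{Ct^2}M/(1+|\xi_j-\eta|)\quad\text{on }\Gamma .
\]
Apply this for $j=k,\dots,1$, and then use the maximum principle.
\end{proof}

Put $h=\exp(-c_1r^7)$, where $c_1$ will be fixed in the proof of Proposition \ref{prop:model}. For a function $y$ on $\C$, let
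\[
y^*(z)=\sup_{B_h(z)}|y| .
\]

\begin{lemma}\label{lem:test}
\begin{enumerate}
\item Let $t\ge1$, $0\le k\le r$ and $1\le m\le r$. Suppose that $y$ is smooth and $D_k\overline D_{m-1}y=g\,\overline{e^{\xi_mz}\phi_m}$, where $wg$ is entire. Then on $B_{3t}$, away from the zeros of $w$,
\[
|we^{\xi_mz}g|\le e^{Ct^2}|w|^{-2r}\,\Pi_k(-\xi_m)\,\Pi_{m-1}(\xi_m)\,y^* .
\]
\item If $\vartheta=1$, then $Q^*\ge e^{-C}$ on $B_{1/c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z_0\in B_{3t}$ with $w(z_0)\ne0$. Put $\epsilon=h|w(z_0)|e^{-Ct^2}$. If $C$ is large, then \eqref{eq:w} gives $\epsilon\le h$, and $|w_j/w_j(z_0)-1|\le\frac12$ on $B_{2\epsilon}(z_0)$ for $j\le r$. Let $\chi$ be the multiple of $(1-|z-z_0|^2/\epsilon^2)_+^{2r+1}$ with integral $1$. Let $\psi$ be either $1$ or $\overline{\phi_m(z_0)/\phi_m}$.

Conjugation by $e_\eta$ turns $\partial-\xi_j$ into $\partial-(\xi_j-\eta)$, and $\bar\partial-\bar\xi_j$ into $\bar\partial-\overline{(\xi_j+\eta)}$. We integrate by parts, and apply Cauchy's estimates on $B_\epsilon(z_0)$ to $\bar\psi$ and to $\log(\phi_j/\phi_j(z_0))$. For $k,k'\le r$ and $\eta\in\C$ this gives
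\begin{equation}\label{eq:test}
\Big|\int\chi\psi\,e_{-\eta}\,D_k\overline D_{k'}y\,dA\Big|\le e^C\epsilon^{-2r}\,\Pi_k(\eta)\,\Pi_{k'}(-\eta)\,y^*(z_0).
\end{equation}

For (1), take $k'=m-1$, $\eta=-\xi_m$ and the second choice of $\psi$. The integrand is $\overline{\phi_m(z_0)}\,\chi e^{\xi_mz}g$. As $\chi$ is radial about $z_0$, the integral equals $\overline{\phi_m(z_0)}e^{\xi_mz_0}g(z_0)$. It remains to note that $|w/\phi_m|\le e^{Ct^2}$.

For (2), take $t=1$, $k=k'=r$, $\eta=0$, $\psi=1$ and $y=Q$. The function $D_r\overline D_rQ=\|D_r\bH\|^2$ is subharmonic on $B_\epsilon(z_0)$. So the integral is at least $\Pi_r(0)^2\|w_{r+1}(z_0)/w_r(z_0)\|^2$. By \eqref{eq:w}, all $\|w_j(z_0)\|$ lie in $[\frac12,2]$ for $|z_0|\le1/c$, and the claim follows.
\end{proof}

\subsection{Local structure}

For $t\ge1$ put
\[
I(t)=t^{-2}\int_{B_{3t}}\log^+Q^*\,dA,\qquad C_0=72r^3 .
\]
Note that $C_0$ does not depend on $h$.

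\begin{proposition}\label{prop:structure}
For every $t\ge1$ there are entire functions $\Psi:\C\to\ell^2$ and $u_j,v_j:\C\to\C$ such that
\begin{equation}\label{eq:structure}
Q=\|\Psi\|^2+\sum_{1\le|j|\le r}e_{\xi_j}u_j\bar v_j
\end{equation}
and such that, on $B_t$,
\[
\|\Psi\|\le e^{C_1t^2},\qquad|u_j|,|v_j|\le e^{C_1t^2+C_0I(t)} .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:w}, \eqref{eq:D} and Lemma \ref{lem:int}, there are $a_j\in\ell^2$ such that $\Psi=\bH-\sum_jF_ja_j$ satisfies $\|\Psi\|\le e^{Ct^2}$ on $K_{3t}$. In the same way we obtain $G_m\in F_m/\alpha_m+\operatorname{span}(F_1,\dots,F_{m-1})$ with
\[
D_{m-1}G_m=e^{\xi_mz}\phi_m,\qquad\Pi_{m-1}(\xi_m)\,|e^{-\xi_mz}G_m|\le e^{Ct^2}\quad\text{on }K_{3t}.
\]
Let $Y_{k,m}$ be the space of functions
\[
y=\sum_{j\le k}G_j\overline{U_j}+\sum_{j\le m}V_j\overline{G_j},\qquad U_j,V_j\text{ entire}.
\]
Then $y=Q-\|\Psi\|^2$ lies in $Y_{r,r}$, and $y^*\le Q^*+e^{Ct^2}$ on $K_{2t}$.

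We remove one term at a time. Put $\delta=t/(6r)$, so that $h\le\delta$. Suppose that $y\in Y_{k,m}$ with $m\ge1$, and that $y^*\le Q^*+M$ on $K_s$, where $t<s\le2t$ and $M\ge1$. We have
\[
D_k\overline D_{m-1}y=(D_kV_m)\,\overline{e^{\xi_mz}\phi_m}.
\]
By Lemma \ref{lem:test}(1), the entire function
\[
G=\frac{we^{\xi_mz}D_kV_m}{\Pi_k(-\xi_m)\,\Pi_{m-1}(\xi_m)}
\]
satisfies
\[
\log|G|\le Ct^2+2r\big|\log|w|\big|+\log M+\log^+Q^*\quad\text{on }K_s .
\]
Since $|w(0)|=1$, we have $\int_{B_{3t}}|\log|w||\,dA\le2\int_{B_{3t}}\log^+|w|\,dA\le Ct^4$. Averaging the subharmonic function $\log|G|$ over discs of radius $\delta$ gives
\[
|G|\le Me^{Ct^2+36r^2I(t)}\quad\text{on }K_{s-\delta}.
\]
Now Lemma \ref{lem:int}, with $\eta=-\xi_m$, yields $V\in V_m+\operatorname{span}(G_1,\dots,G_k)$ such that $u=e^{\xi_mz}V/\Pi_{m-1}(\xi_m)$ satisfies
\[
|u|\le Me^{Ct^2+36r^2I(t)}\quad\text{on }K_{s-2\delta}.
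\]
Put $v=\Pi_{m-1}(\xi_m)e^{-\xi_mz}G_m$. Then $|v|\le e^{Ct^2}$ on $K_{3t}$, and $V\overline{G_m}=e_{-\xi_m}u\bar v$. The function $y-V\overline{G_m}$ lies in $Y_{k,m-1}$. It satisfies our hypothesis on $K_{s-3\delta}$, with $Me^{Ct^2+36r^2I(t)}$ in place of $M$.

After $r$ steps we reach an element of $Y_{r,0}$. Its complex conjugate lies in $Y_{0,r}$, and $r$ further steps reduce it to $0$. In these $2r$ steps the square shrinks from $K_{2t}$ to $K_t\supseteq B_t$, and the coefficients of $I(t)$ add up to $C_0$.
\end{proof}

\subsection{Local models}\label{sec:models}

For an integer $\rho\ge1$, let $\mathcal M(\xi,\rho)$ be the set of functions
\[
P=\sum_{|j|\le r}\ \sum_{1\le i\le C_2}e_{\xi_j}u_{ij}\bar v_{ij},
\]
where $u_{ij},v_{ij}$ are polynomials of degree at most $C_2\rho^2$. The constant $C_2$ is fixed by the next proposition. This set is invariant under translations and scalar multiples. Its elements depend on only $C\rho^2$ real parameters.

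\begin{proposition}\label{prop:model}
Let $Q\in\mathcal Q_{r,n}$ and $\zeta$ be as at the start of Section \ref{sec:ode}, before the normalization. Let $R$ be an integer with $n\le R^2$ and $|b_j|\le cR$ for all $j$. Then there are an integer $1\le\rho\le2R$, a function $P\in\mathcal M(\xi,\rho)$, and a positive constant multiple $\widetilde Q$ of $e^{-2\re(pz)}Q$, such that
\[
|\widetilde Q-P|\le1\ \text{ on }B_{6\rho}(\zeta),\qquad\big|\{z\in B_{4\rho}(\zeta):|\widetilde Q(z)|\ge3\}\big|\ge\rho^2/C_2 .
\]
\end{proposition}

\begin{proof}
We work with the normalized $Q$, so that $\zeta$ becomes $0$. We fix $c_1$ first, which determines $h$ and $C_1$. We then choose a sufficiently large $A\le(2r)^c$.

\emph{Step 1: the scale.} Start with $\vartheta=1$, and put $\beta(t)=\log\sup_{B_t}|Q|$. By (T1), applied to the original polynomial, and since $|p|\le cR$,
\[
\beta(t)\le\beta(R)+cRt,\qquad t\ge R .
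\]
Hence $\beta(t)-At^2$ attains its maximum over the positive integers at some $\rho\le2R$. We distinguish two cases.
\begin{itemize}
\item[(a)] If the maximum is nonnegative, we decrease $\vartheta$ so that it equals $0$. Then $\beta(\rho)=A\rho^2$.
\item[(b)] If it is negative, we keep $\vartheta=1$ and redefine $\rho=1$.
\end{itemize}
In both cases $\beta(t)\le At^2$ for all integers $t\ge1$. So $I(10\rho)\le cA\rho^2$. Proposition \ref{prop:structure} with $t=10\rho$ gives a representation \eqref{eq:structure} in which
\begin{equation}\label{eq:N}
\|\Psi\|\le e^{100C_1\rho^2}\le e^N,\quad|u_j|,|v_j|\le e^N\quad\text{on }B_{10\rho},\qquad N=c_2C_0A\rho^2 .
\end{equation}
Since $A\ge C_1$, the constant $c_2$ does not depend on $c_1$.

\emph{Step 2: $Q^*$ is large on a large set.} We find $\tau\ge e^{-N}$ such that $E=\{z\in B_{3\rho}:Q^*(z)\ge\tau\}$ has area at least $\rho^2/C$. In case (b), this is Lemma \ref{lem:test}(2).

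In case (a), take $\tau=\exp(A\rho^2/(300C_0))$. Proposition \ref{prop:structure} with $t=\rho$ gives
\[
A\rho^2=\beta(\rho)\le\log(2r+1)+2C_1\rho^2+2C_0I(\rho).
\]
Thus $\int_{B_{3\rho}}\log^+Q^*\,dA\ge A\rho^4/(4C_0)$. The complement of $E$ contributes at most $A\rho^4/(8C_0)$. Also $\log^+Q^*\le16A\rho^2$ on $B_{3\rho}$. Therefore $|E|\ge\rho^2/(128C_0)$.

\emph{Step 3: from $Q^*$ to $Q$.} Let $z_0\in E$ and $d=\lceil7N/(c_1r^7)\rceil\le8N/(c_1r^7)$. In \eqref{eq:structure}, replace $\Psi,u_j,v_j$ by their Taylor polynomials at $z_0$ of degree less than $d$, and call the result $T$. By \eqref{eq:N},
\[
|Q-T|\le e^{3N}h^d\le e^{-4N}\quad\text{on }B_h(z_0).
\]
The function $T$ has order at most $6rd$. By (T1), $|T|\ge e^{-c_3rd}\tau/2$ on at least half of $B_h(z_0)$. We have
\[
c_3rd\le\frac{8c_2c_3C_0^2}{c_1r^6}\cdot\frac{A\rho^2}{C_0}\le\frac{A\rho^2}{600C_0},
\]
where the last inequality is our choice of the absolute constant $c_1$. Put
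\[
\tau_0=\tfrac1{12}\,\tau\exp\big(-A\rho^2/(600C_0)\big)\ge e^{-3N}.
\]
Then $|Q|\ge3\tau_0$ on at least half of $B_h(z_0)$, for every $z_0\in E$. By Fubini's theorem, $|Q|\ge3\tau_0$ on a subset of $B_{4\rho}$ of area at least $|E|/2$.

\emph{Step 4: the model.} Replace $\Psi,u_j,v_j$ by their Taylor polynomials at $0$ of degree $\lceil cN\rceil$. By \eqref{eq:N}, the terms of \eqref{eq:structure} change in total by at most $\tau_0/2$ on $B_{6\rho}$.

In case (a) we have $\|\Psi\|^2\le e^{200C_1\rho^2}\le\tau_0/2$, because $A$ is large. We then omit the term $\|\Psi\|^2$ altogether. In case (b) we have $N\le C$. The Taylor polynomial of $\Psi$ then takes values in a space of dimension at most $C$, so its squared norm is a sum of at most $C$ terms $u\bar u$.

In both cases, $Q/\tau_0$ is within $1$ of an element of $\mathcal M(\xi,\rho)$ on $B_{6\rho}$, if $C_2$ is large enough. Translating back to $\zeta$ finishes the proof.
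\end{proof}

\subsection{A hitting lemma}

Fix frequencies $\xi$, a number $p\in\C$, an integer $\rho\ge1$ and a disc $B$ of radius $5\rho$. A \emph{target} for these data is a set of area at least $\rho^2/(2C_2)$ which has the form
\[
\{z\in B:\ |P(z)|\ge2,\ |P(z)|\ge\alpha e^{-2\re(pz)}\},\qquad P\in\mathcal M(\xi,\rho),\ \alpha\ge0 .
\]

\begin{lemma}\label{lem:hit}
Let $\Lambda$ be random, with $\ell,\sigma\le1/C_3$. The probability that $\Lambda$ misses some target is at most $\exp(-\rho^2/(C_3\ell^2))$.
\end{lemma}

\begin{proof}
We use the symmetrization argument of Vapnik and Chervonenkis; see \cite[Section 10.2]{Mk}. Missing a given target is an open condition on finitely many $Z_\gamma$. So countably many targets produce the same event, and we consider only those.

Let $M\le c\rho^2/\ell^2$ be the number of lattice cells meeting $B$. Their margins have total area at most $4\sigma M\ell^2\le\rho^2/(4C_2)$. So the expected number of points in a target is at least $\mu=\rho^2/(4C_2\ell^2)\ge8$. Let $\Lambda'$ be an independent copy of $\Lambda$. By Chebyshev's inequality, a fixed target contains at least $\mu/2$ points of $\Lambda'$ with probability at least $\frac12$. The probability we want is therefore at most twice the probability that some target misses $\Lambda$ and contains at least $\mu/2$ points of $\Lambda'$.

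Condition on the unordered pairs $\{\lambda_\gamma,\lambda'_\gamma\}$. Membership of a point of $B$ in a target is decided by two polynomial inequalities of degree at most $4$ in $C\rho^2$ parameters. By (T4), the targets cut out at most $(c/\ell^2)^{C\rho^2}$ subsets of the $2M$ points. For each subset, the event has conditional probability at most $2^{-\mu/2}$. The resulting bound $2(c/\ell^2)^{C\rho^2}2^{-\mu/2}$ proves the lemma if $C_3$ is large.
\end{proof}

\section{Proofs of the main results}

\subsection{The norming inequality}

\begin{proof}[Proof of Theorem \ref{thm:norming}]
The class $\mathcal Q_{r,n}$ is invariant under translations and dilations. So we may assume that $z_0=0$ and $s=R=\lceil c_4r\sqrt n\,\rceil$, with $c_4$ large. Then $\ell\le cr/C_*$. The position of the sampling lattice plays no role below. Since $n\ge r$, pairs $(\bF,\bH)$ with $W_{r+1}\not\equiv0$ are dense. By continuity and homogeneity it suffices to treat these, with $\sup_{B_R}|Q|=1$.

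We have $\deg W_j\le jn$. By Lemma \ref{lem:tame}, there are $b_1,\dots,b_{r+1}\in\mathcal L_R$ such that at least half of $B_R$ consists of points $\zeta$ which are tame for every $W_j$ with slope $b_j([\zeta])$. Apply Proposition \ref{prop:model} at each such point. By Vitali's covering lemma, there are disjoint discs $B_{8\rho_i}(\zeta_i)\subseteq B_{17R}$ with
\begin{equation}\label{eq:vitali}
R^2/c\le\sum_i\rho_i^2\le cR^2 .
\end{equation}
Let $P_i,\widetilde Q_i,p_i$ be the corresponding objects, and write $\widetilde Q_i=\kappa_ie^{-2\re(p_iz)}Q$.

By (T1), the set $X=\{z\in B_{17R}:|Q(z)|<C_4^{-n}\}$ has area at most $cR^2C_4^{-1/3}$. Discard the discs in which $X$ has area larger than $\rho_i^2/(2C_2)$. If $C_4$ is large, then \eqref{eq:vitali} still holds with a larger $c$.

For the remaining discs put $B^i=B_{5\rho_i}([\zeta_i])$. Then $B_{4\rho_i}(\zeta_i)\subseteq B^i\subseteq B_{6\rho_i}(\zeta_i)$. Consider
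\[
L_i=\big\{z\in B^i:\ |P_i(z)|\ge2,\ |P_i(z)|\ge\tfrac23\kappa_iC_4^{-n}e^{-2\re(p_iz)}\big\}.
\]
At points of $B^i$ with $|\widetilde Q_i|\ge3$ we have $|P_i|\ge\frac23|\widetilde Q_i|$. So $L_i$ contains all such points outside $X$, and it is a target. On $L_i$ we have $|\widetilde Q_i|\ge\frac12|P_i|$, and hence $|Q|\ge\frac13C_4^{-n}$. Take $C_*\ge3C_4$. If $Q$ violates \eqref{eq:norming}, then $\Lambda$ misses every $L_i$.

By \eqref{eq:freq}, the data of these targets are determined by the functions $b_1,\dots,b_{r+1}$ and the family $([\zeta_i],\rho_i)_i$. There are at most $e^{crR^2}$ choices for the functions. The family is encoded by $(2R+1)^2$ nonnegative integers with sum at most $cR^2$, so there are at most $e^{cR^2}$ choices for it.

Fix one choice. No lattice cell meets two of the discs $B^i$. The events that $\Lambda$ misses some target in $B^i$ are therefore independent. By Lemma \ref{lem:hit} and \eqref{eq:vitali}, the inequality \eqref{eq:norming} fails with probability at most
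\[
\exp\Big(crR^2-\frac{R^2}{cC_3\ell^2}\Big)\le e^{-2R^2}\le e^{-2n},
\]
provided that $C_*$ is large enough.
\end{proof}

\subsection{Random perturbations of a lattice}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For part (1) take $\theta=\frac12$. Put
\[
C_5=12e^\pi C_*,\qquad a=C_5^{-1/(1-\theta)},\qquad s_n=a\sqrt n/21 .
\]
If $c$ is large, then $\sigma\le1/C_*$ and $\ell\le a/(21C_*)$. So Theorem \ref{thm:norming} applies with $s=s_n$ for every $n\ge r$. Let $\mathcal A(n,z_0)$ be the event that \eqref{eq:norming} fails.

Let $\varrho,\varrho'$ have trace at most $1$, with $\operatorname{rank}\varrho\le r$. Put $q=S_{\varrho'}-S_\varrho$ and $\eta=\sup_\Lambda|q|\le1$. Time-frequency shifts translate Husimi functions. So for any $z_0$ we can write $q(z_0+z)=Q(z)e^{-\pi|z|^2}$, where $Q=\|\bH\|^2-\|\bF\|^2$, the function $\bF$ has $r$ components, and $\|\bF(z)\|,\|\bH(z)\|\le e^{\pi|z|^2/2}$.

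Truncate $\bF$ and $\bH$ at degree $n$ to obtain $Q_n\in\mathcal Q_{r,n}$. By Cauchy's estimates on $|z|=\sqrt n$, both truncation errors are at most $e^{\pi n/2}a^n$ on $B_{21s_n}$. Hence $|Q-Q_n|\le6e^{\pi n}a^n$ there. Outside the event $\mathcal A(n,z_0)$ we conclude that
\begin{equation}\label{eq:local}
\sup_{B_{s_n}(z_0)}|q|\le C_*^{\,n}e^{\pi n}(\eta+6a^n)+6e^{\pi n}a^n\le C_5^{\,n}(\eta+a^n).
\end{equation}

(1) By the Borel--Cantelli lemma, almost surely only finitely many of the events $\mathcal A(n,0)$ occur. If $\eta=0$, the right side of \eqref{eq:local} equals $a^{\theta n}$. Letting $n\to\infty$ gives $q=0$, and so $\varrho=\varrho'$. States of larger trace are covered by scaling.

(2) Consider the events $\mathcal A(n,z_0)$ with $n\ge n_0$ and $z_0\in s_n(\Z+i\Z)$. Each depends only on the $Z_\gamma$ with $|\ell\gamma-z_0|\le20s_n$. So it shares variables with at most $cn$ events of any given level $m$. If $n_0\ge r$ is large, then
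\[
\mathbb P(\mathcal A(n,z_0))\le e^{-2n}\le e^{-n}\prod_{m\ge n_0}(1-e^{-m})^{cn}.
\]
This is the hypothesis of the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS}, with weight $e^{-n}$ at level $n$. Any finitely many of the events can therefore be avoided. They are open subsets of the compact space of all $(Z_\gamma)$, so some choice avoids all of them.

For this choice, \eqref{eq:local} gives $\sup_\C|q|\le C_5^{\,n}(\eta+a^n)$ for all $n\ge n_0$. If $\eta=0$, then $q=0$. Otherwise take the least $n\ge n_0$ with $a^n\le\eta$. Then $\sup_\C|q|\le2a^{-(1-\theta)n}\eta\le K\eta^\theta$.
\end{proof}

\subsection{Deterministic perturbations}

\begin{proof}[Proof of Theorem \ref{thm:clusters}]
The claim on the density is clear. Since $d>4r+2$, we can fix an integer $m>r$ such that, for all large $k$,
\begin{equation}\label{eq:km}
(1-r/m)(k-4m)>2\ell^2 .
\end{equation}
Suppose that $Q=(S_{\varrho'}-S_\varrho)e^{\pi|z|^2}=\|\bH\|^2-\|\bF\|^2$ vanishes on $\mathcal U$ but not identically, where $\bF$ has $r$ components. Derivatives of $\bF,\bH,Q$ of any fixed order are at most $e^{O(|\gamma|^2)}$ on $B_1(\gamma)$. Call a quantity \emph{negligible} if it is $O(e^{-\kappa|\gamma|^3})$ for some $\kappa>0$, as $\gamma\to\infty$ in the lattice.

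\emph{Step 1: all derivatives of $Q$ at $\gamma$ of order at most $k$ are negligible.} Divided differences on the cluster at $\gamma$ show that $\partial_x^a\partial_y^bQ(\gamma)$ is negligible for $a\le k$ and $b\le2r$. Let $Q_{\gamma,j}$ be the homogeneous part of degree $j$ of $Q(\gamma+\cdot)$. Suppose that $j\le k$ is the least degree for which it is not negligible. Along a subsequence, its norm is then at least $e^{-o(|\gamma|^3)}$.

Take $t=e^{-\kappa|\gamma|^3}$ with $\kappa$ small. Along a further subsequence, $Q(\gamma+tz)/(t^j\|Q_{\gamma,j}\|)$ converges coefficientwise to a nonzero homogeneous polynomial $P=\sum_{a}p_az^a\bar z^{j-a}$. This polynomial is divisible by $(\operatorname{Im}z)^{2r+1}$.

The Hermitian matrix of the coefficients of $z^a\bar z^b$ in $Q(\gamma+tz)$, for $a,b\le j$, has at most $r$ negative eigenvalues. The same holds for its limit, which is antidiagonal. Each nonzero pair $p_a,p_{j-a}$ with $a<j/2$ contributes a negative eigenvalue. So the trigonometric polynomial $x\mapsto P(e^{ix})$ has at most $2r+1$ terms. It also has a zero of order $2r+1$ at $0$. A Vandermonde determinant gives $P=0$, a contradiction.

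By Taylor's formula there is now $\kappa>0$ such that, with $t=e^{-\kappa|\gamma|^3}$, all derivatives of $Q$ of order at most $4m$ are bounded by $e^{O(|\gamma|^2)}t^{k-4m}$ on $B_t(\gamma)$.

\emph{Step 2: a small Wronskian.} Write $J_sQ=(\partial^a\bar\partial^bQ)_{0\le a,b<s}$. If $\bH$ has $m$ linearly independent components, let $W$ be their Wronskian and put $s=m$. By the Cauchy--Binet formula,
\[
|W|^2\le\det J_m\|\bH\|^2=\det\big(J_mQ+J_m\|\bF\|^2\big).
\]
The matrix $J_m\|\bF\|^2$ has rank at most $r$. When the determinant is expanded by columns, each nonzero term therefore has at least $m-r$ columns of $J_mQ$.

Otherwise $Q=\sum_{j=1}^s\pm|G_j|^2$ with linearly independent $G_j\in\mathcal F_\pi(\C)$ and $1\le s\le2m$. Then $W=W(G_1,\dots,G_s)$ satisfies $|W|^2=|\det J_sQ|$.

In both cases $W\not\equiv0$, and $\log|W(z)|\le s\pi|z|^2/2+O(1+|z|)$. By Step 1 and \eqref{eq:km}, there is $\nu>s\ell^2$ such that $|W|\le e^{O(|\gamma|^2)}t^\nu$ on $B_t(\gamma)$.

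\emph{Step 3: counting zeros.} Let $n_\gamma$ be the number of zeros of $W$ in $B_{\ell/3}(\gamma)$. Let $M(x)$ be the mean of $\log|W|$ on $|z-\gamma|=x$. Poisson's inequality at a fixed point where $W\ne0$ gives $M(2|\gamma|)\ge-O(|\gamma|^2)$. Since $W$ has $O(R^2)$ zeros in $B_R$, Jensen's formula gives
\[
\nu\log\tfrac1t-O(|\gamma|^2)\le M(2|\gamma|)-M(t)\le n_\gamma\log\tfrac1t+O(|\gamma|^2\log|\gamma|).
\]
Thus $n_\gamma\ge\nu-o(1)$, and $W$ has at least $(\nu/\ell^2-o(1))\pi R^2$ zeros in $B_R$. Jensen's formula and the growth of $W$ force $\nu/\ell^2\le s$, a contradiction.
\end{proof}

\subsection{The necessary condition}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $m=\lceil r/2\rceil$, and let $U_{m-1}$ be the Chebyshev polynomial of the second kind. Then
\[
P(t)=m^{-4}\,U_{m-1}\big(\sqrt{1-t/(20m)}\big)^4
\]
is a polynomial of degree less than $r$, with $P(0)=1$. For $0<t\le20m$ we have $|P(t)|\le400/(mt)^2$. For $t\ge20m$, factoring $U_{m-1}$ gives $|P(t)|\le m^{-4}(t/(5m))^{2m}\le m^{-4}e^{t/4}$. Hence $|P(t)|e^{-t/2}\le c/(rt)^2$ for all $t>0$.

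Let $\Lambda$ be $\delta$-separated. We may assume that it contains a point $\lambda_0$. Put
\[
\psi_\lambda(z)=P(|z-\lambda|^2)e^{\bar\lambda z-|\lambda|^2/2}.
\]
The matrix $(\psi_\lambda(\mu)e^{-|\mu|^2/2})_{\mu,\lambda\in\Lambda}$ has unit diagonal. In each row, the moduli of the other entries sum to at most $c/(r^2\delta^4)$. If $\delta\sqrt r$ is large, the matrix is thus invertible on $\ell^\infty(\Lambda)$. So there is a bounded sequence $(a_\lambda)$ such that $\sum a_\lambda\psi_\lambda$ vanishes on $\Lambda\setminus\{\lambda_0\}$ but not at $\lambda_0$.

The function $y=(z-\lambda_0)\sum a_\lambda\psi_\lambda$ is nonzero and vanishes on $\Lambda$. It has the form $\sum_{j<r}V_j(z)\bar z^j$. Each $V_j$ is entire and bounded by a polynomial in $|z|$ times $e^{|z|^2/2}$, so it lies in $\mathcal F_\pi(\C)$. After multiplying $y$ by a constant we may assume that $\re y\not\equiv0$. The identity
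\[
4\re y=\sum_{j<r}|V_j+z^j|^2-\sum_{j<r}|V_j-z^j|^2
\]
exhibits the two states.
\end{proof}

\end{document}
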